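# Invariance of interior-point algorithms: a proof by averaging

Claude

*Autonomous unpublished manuscript*

**Abstract**

Todd classified the standard interior-point methods for linear programming according to whether they are invariant when all constraints are duplicated, and he extended the invariant ones to continuous semi-infinite problems. We give a short proof under the same assumptions of full row rank and strictly feasible iterates. When sums are replaced by means, all eight basic search directions solve one weighted least-squares system, and the dimension $n$ disappears from the invariant methods. Invariance then holds because repeating a list does not change its mean, and the same formulas define the semi-infinite methods. The non-invariant rules on Todd's list are those in which $n$ remains. One calculation gives both his primal and his dual potential-reduction estimate.

## 1. Introduction

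This note concerns the main result of Todd [10] on the pair

$$\text{(P)}\ \ \min\{c^Tx: Ax=b,\ x\ge0\},\qquad \text{(D)}\ \ \max\{b^Ty: A^Ty+s=c,\ s\ge 0\},$$

where $A$ is $m\times n$ of rank $m$. Repeat each constraint of (D) $k$ times, and split each variable of (P) into $k$ equal parts. Todd showed that affine-scaling methods, projective-scaling methods without an added homogenizing variable, and certain large-step path-following and potential-reduction methods then generate corresponding iterates. The rules behind the $O(\sqrt nL)$-iteration methods that he surveyed lack this invariance. Theorem 3.2 below collects these statements, including his Propositions 3.1 and 3.2.

Todd's proof computes the projection matrix of the duplicated problem and follows powers of $n$ through three scalings and then through each method. The semi-infinite methods are derived afterwards, with the primal and dual cases treated separately. We reverse this order, so that no duplicated matrix is formed and no second derivation is needed.

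Let $T$ be a compact metric space with a Borel probability measure, and let $E$ denote the mean (integral) over $T$. Functions on $T$ are continuous, and operations and inequalities on them are pointwise. Given $b\in\mathbb R^m$, $\gamma:T\to\mathbb R$, and $a:T\to\mathbb R^m$ with $E[aa^T]$ positive definite, consider

$$\text{(SIP)}\ \ \min\{E[\gamma\xi]: E[a\xi]=b,\ \xi\ge0\},\qquad \text{(SID)}\ \ \max\{b^Ty: a^Ty+\sigma=\gamma,\ \sigma\ge0\}.$$

The duality gap of a feasible pair is $E[\gamma\xi]-b^Ty=E[\xi\sigma]$. Problems (P) and (D) form the *finite case*: $T=\{1,\dots,n\}$ carries the uniform measure, $a(j)$ is the $j$th column of $A$, and

$$\gamma=c,\qquad \xi=nx,\qquad \sigma=s.$$

We write $\|f\|_2=(Ef^2)^{1/2}$ and $\|f\|_\infty=\max|f|$. In the finite case the Euclidean norm is $\|f\|_{\rm Euc}=\sqrt n\,\|f\|_2$.

The correspondence between $\xi$ and $nx$ and the integral formulas for the directions are due to Todd [10, Section 4]. Our contribution is to deduce the classification from them through a single system. Tunçel and Todd [12] study the limits of directions, potential functions and central paths further. The reduction of the methods to affine and centering directions comes from Gonzaga [1] and den Hertog and Roos [4], and the symmetry between primal and dual is standard [7]. Grohe et al. [3] and Permenter and Parrilo [8] use related averaging ideas to reduce the size of linear and conic programs.

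Section 2 writes the algorithms in terms of means. Section 3 proves the classification, and Section 4 treats the semi-infinite methods. We take only definitions from the literature.

## 2. Interior-point algorithms

Current iterates are feasible, with $\xi>0$ or $\sigma>0$ or both, as the method requires. For functions $w>0$ and $r$, consider the weighted least-squares system

$$r=u+wv,\qquad E[au]=0,\qquad v=-a^Td. \tag{1}$$

Multiplying the first equation by $a$ and averaging shows that its unique solution is given by

$$d=-E[waa^T]^{-1}E[ar],\qquad u=r+wa^Td. \tag{2}$$

A step along $u$ preserves the equations of (SIP), a step along $(d,v)$ preserves those of (SID), and $E[uv]=0$. Put $\hat\xi=a^TE[aa^T]^{-1}b$, so that $E[a\hat\xi]=b$. Each scaling has a weight $w$, an affine right-hand side $r_A$, and a centering right-hand side $r_C$:

| scaling | $w$ | $r_A$ | $r_C$ | part used | finite case, $r_A$ | finite case, $r_C$ |
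|---|---|---|---|---|---|---|
| primal | $\xi^2$ | $-\xi^2\gamma$ | $\xi$ | $u$ | $n^2p_{\rm AFF}$ | $np_{\rm CEN}$ |
| dual | $\sigma^{-2}$ | $-\hat\xi$ | $1/\sigma$ | $d$ | $nd_{\rm AFF}$ | $d_{\rm CEN}$ |
| primal-dual | $\xi/\sigma$ | $-\xi$ | $1/\sigma$ | $(u,d)$ | $(np'_{\rm AFF},d'_{\rm AFF})$ | $(p'_{\rm CEN},n^{-1}d'_{\rm CEN})$ |

The last two columns contain the usual directions. Let $X=\operatorname{diag}(x)$, $S=\operatorname{diag}(s)$ and $\Lambda=(XS^{-1})^{1/2}$. Let $e$ be the vector of ones and $P_M$ the orthogonal projector onto $\ker M$. Then

$$\begin{aligned}
p_{\rm AFF}&=-XP_{AX}Xc, & p_{\rm CEN}&=XP_{AX}e,\\
d_{\rm AFF}&=(AS^{-2}A^T)^{-1}b, & d_{\rm CEN}&=-(AS^{-2}A^T)^{-1}AS^{-1}e,\\
p'_{\rm AFF}&=-\Lambda P_{A\Lambda}(XS)^{1/2}e, & p'_{\rm CEN}&=\Lambda P_{A\Lambda}(XS)^{-1/2}e,\\
d'_{\rm AFF}&=(A\Lambda^2A^T)^{-1}b, & d'_{\rm CEN}&=-(A\Lambda^2A^T)^{-1}AS^{-1}e.
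\end{aligned}\tag{3}$$

**Proposition 2.1.** *In the finite case, the solutions of (1) are as shown in the table.*

**Proof.** The factor $1/n$ in $E$ cancels from (2). With $W=\operatorname{diag}(w)$, we get $d=-(AWA^T)^{-1}Ar$ and $u=W^{1/2}P_{AW^{1/2}}W^{-1/2}r$. These are the formulas (3) if $w$ and $r$ are formed with $x$ and $\hat\xi/n$ in place of $\xi$ and $\hat\xi$. Multiplying $w$ by $n^i$ and $r$ by $n^j$ multiplies $u$ by $n^j$ and $d$ by $n^{j-i}$. Take for $i$ and $j$ the degrees of $w$ and $r$ in $(\xi,\hat\xi)$. $\square$

Every method below moves along the solution for $r=r_A+\nu r_C$, for some scalar $\nu$. By the table, in the finite case this is a move along ${\rm AFF}+\mu\,{\rm CEN}$, where $\nu=n\mu$.

We treat the primal and dual scalings together, using the following notation. Here $z_\ell$ and $z_u$ are lower and upper bounds on the optimal value.

| | variable $\zeta$ | cost $g$ | direction $\pi_\nu$ | estimate $g_\nu$ | $\Delta$ | $\delta$ |
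|---|---|---|---|---|---|---|
| primal | $\xi$ | $\gamma$ | $u$ | $\gamma+v$ | $E[\gamma\xi]-z_\ell$ | $z_u-E[\gamma\xi]$ |
| dual | $\sigma$ | $\hat\xi$ | $v$ | $\hat\xi+u$ | $z_u-b^Ty$ | $b^Ty-z_\ell$ |

By linearity, $\pi_\nu=\pi_A+\nu\pi_C$. In both cases the first equation of (1) reads

$$\zeta g_\nu=\nu-\pi_\nu/\zeta. \tag{4}$$

The estimate $g_\nu$ satisfies the equations of the other problem. So if $g_\nu\ge0$, it is feasible there, with duality gap $E[\zeta g_\nu]$.

Next we list the merit functions and centrality measures. Put $\tau=\rho/n$, where $\rho$ is the usual potential parameter. Substituting $\sum_j=nE$ and $\nu=n\mu$, and using Proposition 2.1 in the last line, gives

$$\begin{aligned}
(c^Tx,\ b^Ty,\ x^Ts)&=(E[\gamma\xi],\ b^Ty,\ E[\xi\sigma]),\\
n^{-1}\big(\rho\ln\Delta-\textstyle\sum\ln\zeta_j\big)&=\tau\ln\Delta-E\ln\zeta=:\phi,\\
n^{-1}\big(-n\ln\delta-\textstyle\sum\ln\zeta_j\big)&=-\ln\delta-E\ln\zeta,\\
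c^Tx-\mu\textstyle\sum\ln(nx_j)&=E[\gamma\xi]-\nu E\ln\xi,\\
b^Ty+\mu\textstyle\sum\ln s_j&=b^Ty+\nu E\ln\sigma,\\
n^{-1}\big(\rho\ln(x^Ts)-\textstyle\sum\ln(nx_js_j)\big)&=\tau\ln E[\xi\sigma]-E\ln(\xi\sigma),\\
Xs/\mu-e&=\xi\sigma/\nu-1,\\
X^{-1}\big((\rho/\Delta)p_{\rm AFF}+p_{\rm CEN}\big)&=\big((\tau/\Delta)\pi_A+\pi_C\big)/\zeta=:h.
\end{aligned}\tag{5}$$

The last right-hand side defines $h$ in the dual case as well.

The methods differ in their choice of $\nu$. Below, $\beta,\theta\in(0,1)$ and $\tau>0$ are constants independent of $n$.

(i) *Affine scaling* takes $\nu=0$.

(ii) *Projective scaling* takes
$$\nu=\frac{\Delta-E[g\pi_C]}{\|1-\pi_C/\zeta\|_2^2}.$$
In the finite case this says
$$\mu=\frac{\Delta-c^Tp_{\rm CEN}}{\|e-P_{AX}e\|_{\rm Euc}^2}\quad\text{or}\quad \mu=\frac{\Delta+b^Td_{\rm CEN}}{\|P_{AS^{-1}}e\|_{\rm Euc}^2}, \tag{6}$$
as in [10, (19), (23)]. The first denominator equals $b^T(AX^2A^T)^{-1}b$ because $b=AXe$.

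(iii) *The large-step method of centers* takes $\nu=\delta^2-E[g\pi_A]$ and moves its bound by $\delta\leftarrow\theta\delta$. In the finite dual case, $\mu=\delta^2/n+b^Td_{\rm AFF}$, as in [10, (27)].

(iv) *Large-step path-following* takes $\nu\leftarrow\theta\nu$ or $\nu=\theta E[\xi\sigma]$. It tests centrality by $\|f\|_\infty\le\beta$ or by $\min f\ge-\beta$, where $f$ is $\xi\sigma/\nu-1$ or $\xi\sigma/E[\xi\sigma]-1$.

(v) *Potential reduction* takes $\nu=\Delta/\tau$, with $\Delta=E[\xi\sigma]$ if both solutions are maintained.

The primal and dual versions of (ii) and (v) may keep their bound fixed, for example at a known optimal value. They may also update it by the rule of Todd–Burrell type [11, 14],

$$\Delta\leftarrow\min\big\{\Delta,\ \inf\{E[\zeta g_\lambda]:\lambda\in\mathbb R,\ g_\lambda\ge0\}\big\}, \tag{7}$$

or by the rule of Gonzaga [2],

$$\Delta\leftarrow\Delta(1+\|h\|_2)/\tau\quad\text{if }\|h\|_\infty<1. \tag{8}$$

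Todd states (7) using the least feasible $\lambda$, which is equivalent. Indeed, for $q=\pi_C/\zeta$, the relation $E[uv]=0$ for $r_C$ reads $E[q(1-q)]=0$. Hence by (4), $E[\zeta g_\lambda]$ is affine in $\lambda$ with slope $E[1-q]=\|1-q\|_2^2\ge0$.

The step may be a fixed fraction of the way to the boundary, the least minimizer along the ray of a merit function in (5), or the longest step in $[0,1]$ allowed by a centrality test in (iv). A method runs as long as its formulas are defined.

## 3. Invariance

Let $T'$ be a second index space, with mean $E'$. A *refinement* is a continuous surjection $\kappa:T'\to T$ such that

$$E'[f\circ\kappa]=E[f]\quad\text{for all } f. \tag{9}$$

The refined problem has data $(a\circ\kappa,\gamma\circ\kappa,b)$. Its corresponding iterate is $(\xi\circ\kappa,y,\sigma\circ\kappa)$, with the same parameters $z_\ell,z_u,\tau,\nu$.

A scalar or $m$-vector is *invariant* if it is the same for the two problems. A function $f$ is invariant if it becomes $f\circ\kappa$. An algorithm is invariant if corresponding starting points give corresponding iterates.

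Replication is a refinement. Let $\kappa$ send each of the $kn$ copied columns to its original. Then (9) says that repeating a list $k$ times leaves its mean unchanged. The split point $(x/k,\dots,x/k)$ gives the function $\xi\circ\kappa$, because $(kn)(x_j/k)=nx_j$. So for replication our notion of invariance is Todd's.

A *mean formula* computes a quantity from the data, the iterate and the parameters by finitely many steps of the following kinds:

1. a pointwise operation on functions, possibly involving scalars already computed;
2. taking the mean, maximum or minimum of a function;
3. an operation or test on scalars, such as inverting an $m\times m$ matrix;
4. selecting a number by a fixed rule from the values of mean formulas that depend on a real parameter, as in a line search.

The size of $T$ is not an input.

**Proposition 3.1.** *Every mean formula is invariant under every refinement.*

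**Proof.** The inputs are invariant by definition, and we use induction on the steps. Pointwise operations commute with composition with $\kappa$. Means agree by (9), and maxima and minima agree because $\kappa$ is onto. Steps of the last two kinds receive identical inputs in the two problems. $\square$

**Theorem 3.2 (Todd).** *Let $A$ have rank $m$, and let the iterates be strictly feasible. Statements (a)–(c) hold for $k$-fold replication, for every $k$.*

*(a) The directions $n^2p_{\rm AFF}$, $np_{\rm CEN}$, $nd_{\rm AFF}$, $d_{\rm CEN}$, $np'_{\rm AFF}$, $p'_{\rm CEN}$, $d'_{\rm AFF}$ and $n^{-1}d'_{\rm CEN}$ are invariant.*

*(b) Each quantity in (5) is invariant, provided those of $z_\ell$, $z_u$, $\rho/n$ and $n\mu$ that it involves are. So are $n^{-1/2}\|f\|_{\rm Euc}$ and $\|f\|_\infty$, where $f$ is either of the last two quantities in (5).*

*(c) Methods (i)–(v), with the stated updates and step sizes, are invariant.*

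*(d) For constants $\beta,\tau_0>0$, the following rules are not invariant under duplication:*

- *reducing $\mu$ or $\delta$ by the factor $1-\beta/\sqrt n$;*
- *choosing $\rho=\tau_0n+\beta\sqrt n$;*
- *using $\|f\|_{\rm Euc}\le\beta$, with $f$ as in (b), to test centrality or to trigger a bound update;*
- *adding $1$ to the denominators in (6), as the projective variants with a homogenizing variable do.*

**Proof.** Section 2 exhibits everything in (a)–(c) as a mean formula. Apply Proposition 3.1, once per iteration in the case of (c).

In terms of means, the rules in (d) are, respectively,

$$\theta=1-\beta/\sqrt n,\qquad \tau=\tau_0+\beta/\sqrt n,\qquad \|f\|_2\le\beta/\sqrt n,$$

and the addition of $1/n$ to the denominator of $\nu$ in (ii). Regard $n$ here as one more parameter. By Proposition 3.1, using such a rule on the replicated problem amounts to using it on the original problem with $kn$ in place of $n$.

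For $k=2$, this changes $\theta$ in the first rule and $\tau$ in the second. It changes $\nu$ in the fourth unless the numerator vanishes. In the third, any $f\ne0$ that passes the test fails it after enough doublings, so some doubling changes the outcome. $\square$

A change of $\theta$ or $\tau$ changes $\nu$ in (iii)–(v). If the affine and centering directions are linearly independent, different values of $\nu$ give different next iterates, whatever positive step sizes are used.

Such independence does occur. Take $T=\{1,2,3,4\}$, $a=(1,t)^T$, $\xi=t$, $b=E[a\xi]$, $y=0$ and $\gamma=\sigma=t^2$. By (1), independence in the three scalings follows, respectively, from the independence of

- the functions $1,\ t,\ t^2,\ 1/t$;
- the vectors $b\propto(1,3)^T$ and $E[a/\sigma]\propto(41,60)^T$;
- the functions $t$ and $1/t^2$.

The Gram determinant of the two directions is a rational function of the iterate. In this example it is therefore nonzero on a dense set of strictly feasible points, including points arbitrarily near the central path.

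## 4. Algorithms for semi-infinite problems

Section 2 has already defined methods (i)–(v) for (SIP) and (SID), and (2) gives the semi-infinite directions of [10]. These methods extend the finite ones in two senses.

First, represent each column of $A$ by a closed interval of length $1/n$, the intervals being disjoint. Collapsing each interval to a point is a refinement, so the semi-infinite methods reproduce the finite iterates exactly.

Second, let $E_n$ be means over finite subsets of $T$ with $E_nf\to Ef$ for every continuous $f$. For fixed $w$ and $r$, the matrix and vector in (2) converge, and the limit matrix is invertible. Hence the discretized $d$ converges, and $u$ and $v$ converge uniformly.

For primal-dual path-following we argue as in [6]. With $\Delta=E[\xi\sigma]$ and $\nu=\theta\Delta$, system (1) gives

$$(\xi+\alpha u)(\sigma+\alpha v)=(1-\alpha)\xi\sigma+\alpha\theta\Delta+\alpha^2uv.$$

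The new gap is thus $(1-\alpha+\alpha\theta)\Delta$, and the product differs from it by $(1-\alpha)(\xi\sigma-\Delta)+\alpha^2uv$. Either test in (iv) on $\xi\sigma/E[\xi\sigma]-1$ is therefore preserved when $0\le\alpha\le1$ and $\alpha\|uv\|_\infty\le\beta\theta\Delta$. Throughout this range the product stays positive, so both factors do, and a positive step is always possible.

Finally, the next result covers both Propositions 4.1 and 4.2 of [10]. It uses the standard logarithmic estimate going back to Karmarkar [5], as Todd does, but (4) lets us apply it just once.

**Proposition 4.1.** *In the primal or dual case, let $\zeta$ be strictly feasible, let the bound be valid with $\Delta>0$, and put $\nu=\Delta/\tau$.*

*(a) If $0<\alpha\le\frac12$ and $\alpha\|h\|_\infty\le\frac12$, then $\zeta(1+\alpha h)$ is strictly feasible, and moving to it lowers $\phi$ by at least $\frac12\alpha\|h\|_2^2$.*

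*(b) If $\|h\|_\infty<1$, then $g_\nu$ is strictly feasible for the other problem, with gap at most $\Delta(1+\|h\|_2)/\tau<2\Delta/\tau$.*

**Proof.** Since $\zeta h=\pi_\nu/\nu$, equation (4) reads $\zeta g_\nu=\nu(1-h)$. This gives (b).

The step in (a) preserves the equations and positivity. It changes $\Delta$ by

$$\alpha E[g\zeta h]=\alpha E[g_\nu\zeta h]=\alpha\nu E[(1-h)h],$$

where the first equality is $E[uv]=0$. Now use $\ln(1+t)\le t$, with $\ln0=-\infty$, and $\ln(1+t)\ge t-t^2$ for $|t|\le\frac12$. The change in $\phi$ is at most

$$\alpha E[(1-h)h]-\alpha Eh+\alpha^2Eh^2=-(\alpha-\alpha^2)\|h\|_2^2\le-\tfrac12\alpha\|h\|_2^2.\qquad\square$$

Part (b) shows that (8) gives a valid bound. Suppose $\zeta$ is not optimal, so that $\Delta$ is bounded away from zero over all valid bounds. If $\tau\ge2$, then $\|h\|_\infty\ge1$ after (7), since otherwise (b) would give a smaller gap. If $\tau>2$, the same holds after finitely many applications of (8), since each multiplies $\Delta$ by less than $2/\tau$.

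The step $\alpha=1/(2\|h\|_\infty)$ then lowers $\phi$ by at least

$$\frac{\|h\|_2^2}{4\|h\|_\infty}\ \ge\ \frac{\|h\|_2^2}{4\|h\|_\infty^2}.$$

This is at least $1/(4n)$ when $h$ is constant on pieces of measure at least $1/n$, as it is in the finite case.

## 5. Concluding remarks

The classification rests on the system (1) and the identity (9). The powers of $n$ in Theorem 3.2(a) are degrees of homogeneity in (2). Proposition 3.1 also applies to any other method given by mean formulas, and to refinements of infinite index sets.

As in [10], the negative statement concerns specific rules, at least one of which occurs in each $O(\sqrt nL)$-iteration method surveyed there. It is not a lower bound for arbitrary algorithms, which could begin by merging identical columns. Also as in [10], no convergence to optimality is asserted for the semi-infinite methods. Powell [9] and Vanderbei [13] show that it can fail.
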